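\documentclass[11pt]{article}
\usepackage[a4paper,scale=0.8]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\loss}{loss}

\title{Linear programs of nearly linear size for matching in general graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every graph with $n$ vertices and $m$ edges we give an explicit linear program, with $O(n+m)$ variables, constraints and nonzero coefficients, which decides by one optimization whether a given spanning subgraph has a perfect matching. For the complete graph this replaces $O(n^{4.5}\log n)$ by $O(n^2)$ and answers a question of Avis and Tiwary. Our main result treats the weighted problem. There is one polytope of size $O(N\log^6N)$, for instances of $N$ bits, over which a single optimization returns a maximum weight perfect matching. The objective function is a $\pm1$ encoding of the input. The coefficients of the constraints are large, but polynomially many bits suffice. We also obtain linear programs of nearly quadratic size for 2SAT and stable matching.
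\end{abstract}

\section{Introduction}
\label{intro}

Let $G$ be a graph with $n$ vertices and $m$ edges. The perfect matching problem asks whether some set of disjoint edges covers all vertices. It can be solved in $O(m\sqrt n)$ time by the algorithm of Micali and Vazirani~\cite{MV80}. In the weighted problem each edge has a $b$-bit weight and we seek a perfect matching of maximum weight. The scaling algorithm of Duan, Pettie and Su~\cite{DPS18} does this in $O(m\sqrt n\,(b+\log n))$ time. Both problems are linear programs (LPs) over the polytope of Edmonds~\cite{Ed65}, but Rothvo{\ss}~\cite{Ro14} proved that this polytope has exponential extension complexity.

Other polytopes may do better. Avis and Tiwary~\cite{AT17} call a formulation \emph{compact} if its constraint matrix depends only on the size of the instance and has polynomial dimensions, and if logarithmic space suffices both to write the objective function and to read the answer from the solution. They gave an explicit one for 2SAT. For perfect matching they obtained $O(n^{4.5}\log n)$ constraints from the compiler of Avis et al.~\cite{ABTW}; see \cite{AB20,KB25} for later work on this compiler. They asked whether the bound can be substantially reduced, and whether there is an explicit formulation.

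We answer both questions. By the \emph{size} of an LP we mean its total number of variables, constraints and nonzero coefficients. In Section~\ref{pm} we write down an LP of size $O(n+m)$ for perfect matching. In Section~\ref{weighted} we prove our main theorem: an LP of size $O(N\log^6N)$ finds a maximum weight perfect matching, where $N$ is the bit length of the instance. Our polytopes project onto the cube of inputs, and such a polytope has more facets than there are input bits. Among formulations of this kind the first bound is therefore optimal, and the second is optimal up to logarithmic factors.

These LPs have large coefficients, which the definition of compactness permits. We give two choices. One is a closed formula whose values have exponentially many bits. The other has polynomially many bits and is drawn at random once. With overwhelming probability the resulting polytope is correct for \emph{all} inputs. We do not claim a faster matching algorithm.

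Section~\ref{ram} provides a tool for the main theorem, which turns $T$ steps of a random access machine into an LP of size $O(T\log^4T)$. For ordinary machines this amounts to combining Heath's simulation by cyclic circuits~\cite{He24} with Valiant's inequalities~\cite{Va82}. Applied to the algorithms above it still leaves the factor $\sqrt n$. A recent preprint~\cite{OAI} solves the unweighted problem in almost linear time, but it is randomized, and the usual way of fixing coins for all inputs costs a factor of about $m$. To remove the factor $\sqrt n$ we let the machine test signs in the solution of a sparse linear system, which an LP can do at linear cost. We then reduce weighted matching deterministically to $b+O(\log^2m)$ such systems. Section~\ref{remarks} contains further applications and open problems.

\section{Perfect matching}
\label{pm}

Fix a graph $H$ on the vertices $1,\dots,n$, where $n\ge2$, with edges numbered $1,\dots,m$. The main case is $H=K_n$. An input is a spanning subgraph $G$, given by its incidence vector $a\in\{0,1\}^m$. Throughout, $\one$ is the all-ones vector and $c_a=2a-\one$. The unique maximizer of $c_a^Tx$ over the unit cube is $x=a$.

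Give each edge $e=ij$, $i<j$, a number $t_e$, and put $t_{ij}=t_e$ and $t_{ji}=-t_e$. The \emph{Tutte matrix} $A$ of $G$ has entries $t_{ij}$ on the edges of $G$ and zeros elsewhere. We need three standard facts on Pfaffians; see \cite[Chapter 7]{Go93}.
\begin{itemize}
\item[(P1)] For a vertex set $S$ of even size, $\Pf A[S]$ is the sum of $\pm\prod_{e\in M}t_e$ over the perfect matchings $M$ of $G[S]$.
\item[(P2)] If $\Pf A\ne0$ then $A$ is invertible, and the nonzero entries of $A^{-1}$ have the form $\pm\Pf A[S]/\Pf A$ with $|S|=n-2$.
\item[(P3)] For $S$ of odd size, let $k^S$ have the entries $\Pf A[S-v]$, $v\in S$, with alternating signs, and zeros outside $S$. Then $(Ak^S)_i$ is $0$ for $i\in S$ and is $\pm\Pf A[S+i]$ for $i\notin S$.
\end{itemize}
Following Lov\'asz~\cite{Lo79} we substitute integers for the $t_e$. Let $\mathcal P$ be a set of nonzero multilinear polynomials in $t_1,\dots,t_m$ with coefficients $0,\pm1$. A vector $t$ of positive integers is \emph{generic} for $\mathcal P$ if no member of $\mathcal P$ vanishes at $t$.

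\begin{lem}
\label{generic}
The vector $t_e=2^{2^e}$ is generic. A uniformly random vector with entries in $\{1,\dots,m2^m|\mathcal P|\}$ is generic with probability at least $1-2^{-m}$.
\end{lem}
\begin{proof}
The first substitution turns distinct monomials into distinct powers of two, and a nonempty signed sum of these is nonzero. The second statement follows from the Schwartz--Zippel lemma and a union bound, since all degrees are at most $m$.
\end{proof}

We put one polynomial into $\mathcal P$ for each $G$. If $G$ has a perfect matching we take $\Pf A$. Otherwise let $S$ consist of the vertices of a maximum matching and one more vertex, and take $\one^Tk^S$. Its terms correspond to distinct matchings, so it is a nonzero polynomial of the required form. Since $|\mathcal P|\le2^m$, there is a generic $t$ with entries of $O(m)$ bits.

Fix a generic $t$. Let $\tau=\prod_e(1+t_e)$, which is the sum of all multilinear monomials, and let $K=n^2\tau^2$. Our polytope $P_H$ has a variable $x_{ij}=x_{ji}$ and two variables $z_{ij},z_{ji}$ for each edge, a variable $y_i$ for each vertex, and one more variable $g$:
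\[
\begin{array}{rcll}
|z_{ij}|&\le&x_{ij}&\text{for adjacent }i,j,\\[2pt]
|y_j-z_{ij}|&\le&1-x_{ij}&\text{for adjacent }i,j,\\[2pt]
y_i+K\sum_{j}t_{ij}z_{ij}&=&1/n&i=1,\dots,n,\\[2pt]
K\sum_iy_i&=&ng.&
\end{array}
\]
There are $3m+n+1$ variables, $8m$ inequalities and $n+1$ equations. The inequalities are the usual linearization of the products $z_{ij}=x_{ij}y_j$ \cite{Mc76}.

\begin{thm}
\label{decision}
For every input $a$, the maximum of $c_a^Tx$ over $P_H$ is attained at a unique point. At this point $0\le g\le1/n$ if $G$ has a perfect matching, and $g\ge1$ otherwise.
\end{thm}
\begin{proof}
The inequalities imply $0\le x\le\one$. On the face $x=a$ they say that $z_{ij}=a_{ij}y_j$ and $|y_j|\le1$, and the vertex equations become
\begin{equation}
\label{resolvent}
(I+KA)y=\one/n.
\end{equation}
Since $A$ is skew-symmetric, $\|(I+KA)y\|^2=\|y\|^2+K^2\|Ay\|^2$ for all $y$. So \eqref{resolvent} has exactly one solution, and it satisfies
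\[
\|y\|^2+K^2\|Ay\|^2=1/n.
\]
In particular $|y_j|\le1$. Hence the face is a single point, which is the unique optimum. Multiplying \eqref{resolvent} by $y^T$ gives $g=K\|y\|^2$.

Suppose $G$ has a perfect matching. Then $\Pf A$ is a nonzero integer, so by (P1) and (P2) the entries of $A^{-1}$ have absolute value at most $\tau$. Thus $\|y\|^2\le n^2\tau^2\|Ay\|^2\le1/(nK)$, and $g\le1/n$.

Suppose it has none, and let $k=k^S$ be the vector chosen above. No $G[S+i]$ has a perfect matching, so $Ak=0$ by (P3). Multiplying \eqref{resolvent} by $k^T$ gives $|k^Ty|=|k^T\one|/n\ge1/n$. Also $\|k\|\le\sum_v|k_v|\le\tau$. Thus $\|y\|\ge1/(n\tau)$, and $g\ge1$.
\end{proof}

To read the answer we check whether the integer part of $g$ is zero. So this is an explicit compact formulation. It does not exhibit a matching, and it ignores weights. For these we need to combine many linear systems with ordinary computation.

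\section{From algorithms to linear programs}
\label{ram}

Let $f$ map a set of valid inputs $a\in\{0,1\}^N$ to binary strings of a fixed length. Consider a polytope whose coordinates include a vector $x\in[0,1]^N$, an output vector $o$ and a scalar $q$. We say it \emph{computes} $f$ if, for each valid $a$, every maximizer of $c_a^Tx-q$ has $x=a$ and $o=f(a)$. Such a polytope of polynomial size is a compact formulation.

Our machine is a deterministic word RAM that runs for exactly $T$ steps. It has words of $\ell=O(\log T)$ bits, a constant number of registers, and $2^\ell$ memory cells, initially zero. Each step reads and rewrites one cell and updates the registers by the usual operations, which have circuits of size $O(\ell^2)$. Input and output words are transferred at prescribed steps.

The machine may also use a \emph{switched system}. This is a fixed list of linear equations with integer coefficients in real unknowns. At prescribed steps the machine declares a prescribed equation to be on or off, once and for all. At other prescribed steps it \emph{tests} a prescribed unknown $u$ and learns whether $u>0$. For every valid input we require that
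\begin{itemize}
\item the equations switched on during the run have a common solution, and
\item whenever $u$ is tested, the equations switched on so far determine its value.
\end{itemize}
An affine form can be tested by equating it to a new unknown.

The main difficulty in simulating the machine is its memory. We follow the design of Heath~\cite{He24}, in which records are read only once and are reached through a network that routes requests in order of arrival. Part (b) below assumes nothing about later requests, which may be fractional.

\begin{lem}
\label{route}
Let $R=2^k\ge2$. There is a system of size $O(Rk^2(k+B))$, with coefficients $0,\pm1$ and variables in $[0,1]$, with the following properties. Its variables include records $D_0,\dots,D_{R-1}$ of $B$ coordinates each, and requests $X_0,\dots,X_{R-1}$ of $k$ address coordinates and $B$ data coordinates each.
\begin{itemize}
\item[(a)] Suppose the addresses are the binary expansions of a permutation $\pi$, and the data of each $X_i$ equal $D_{\pi(i)}$. Then the remaining variables can be given feasible values.
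\item[(b)] Suppose that at a feasible point the addresses of $X_0,\dots,X_i$ are distinct $0/1$ vectors. Then the data of each of these requests equal the record it addresses.
\end{itemize}
\end{lem}
\begin{proof}
We encode circuits as in \cite{Va82}. A negation is $\gamma=1-\alpha$, and a conjunction is $\gamma\le\alpha$, $\gamma\le\beta$, $\gamma\ge\alpha+\beta-1$, $\gamma\ge0$. Binary inputs force the correct output.

Let $\beta_i$ be the leading address bit of $X_i$. Its \emph{target} is
\[
d_i=\begin{cases}|\{h<i:\beta_h=0\}|&\text{if }\beta_i=0,\\ R-1-|\{h<i:\beta_h=1\}|&\text{if }\beta_i=1.\end{cases}
\]
Running counters compute $d_i$ from $\beta_0,\dots,\beta_i$ alone, with $O(Rk)$ gates in all. Append $d_i$ to $X_i$ to form a packet.

Take layers $0,\dots,k$ of $R$ positions, each holding a vector of the length of a packet. Layer $0$ holds the packets in order. Let $Y$ be the vector at position $p$ of layer $j<k$, and let $\beta$ be the coordinate of $Y$ for bit $j$ of the target, bit $0$ being the lowest. Let $Y^0,Y^1$ be the vectors of layer $j+1$ at the positions obtained by setting bit $j$ of $p$ to $0$ and to $1$. In every coordinate impose
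\[
|Y^0-Y|\le\beta,\qquad |Y^1-Y|\le1-\beta.
\]
Thus a packet with a binary target $d$ is copied to position $d$ of the last layer.

Now drop the targets and the leading address bit. Positions $0,\dots,R/2-1$, in this order, are the requests of a recursive copy of the system for the first half of the records. Positions $R-1,\dots,R/2$, in this order, are the requests of a copy for the second half. When only one record remains, we equate it to the data of the one request. Each of the $k$ levels has size $O(Rk(k+B))$.

In (b), at most $R/2$ of the given requests have either leading bit. They are therefore copied to initial segments of the two smaller systems, and induction applies.

In (a), we place packet $i$ in layer $j$ at the position whose lowest $j$ bits are those of $d_i$ and whose other bits are those of $i$. Two packets can collide only if they come from the same aligned block of $2^j$ indices and their targets agree modulo $2^j$. Suppose this block is preceded by $r_0$ zeros and $r_1$ ones, so that $r_0+r_1\equiv0\pmod{2^j}$. Its zeros have targets $r_0,r_0+1,\dots$, and its ones have targets congruent to $r_0-1,r_0-2,\dots$. These are $2^j$ consecutive residues, so there is no collision. All constraints of this level hold, each half receives a permutation, and induction applies again.
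\end{proof}

\begin{thm}
\label{simulation}
Suppose a word RAM computes $f$ in $T$ steps, using a switched system of size $s$. Then a polytope of size $O(T\log^4T+s)$ computes $f$. It can be constructed in time polynomial in $T$ and the bit length of the switched system. If there is no switched system, we may take $q=0$ and all coefficients in $\{0,\pm1\}$.
\end{thm}
\begin{proof}
View the memory cells as the leaves of a binary tree of depth $\ell$. Each step visits the path from the root to the cell that it uses. We create a record $(i,j)$ for the node of depth $j$ visited in step $i$, describing that node after the step. For a leaf it holds the stored word. For an inner node it holds, for each child, the last step that visited the child, or $0$ if there was none.

Step $i$ makes $\ell+1$ requests, going down its path. If the node of depth $j$ was last visited in step $i'>0$, it requests record $(i',j)$. If $i'=0$, it requests an all-zero record reserved for this one request. For the root $i'=i-1$, and for every other node $i'$ is read from the answer to the preceding request. No record is requested twice.

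Encode by circuits the computation of these addresses, of the new records and of the registers. Join requests to records by Lemma~\ref{route}, with $R=O(T\log T)$ and $B=O(\log T)$. The requests are listed in order of time. Surplus requests come last and have no further constraints, and surplus records are zero. The size so far is $O(T\log^4T)$.

By Cramer's rule there is an integer $M$, of bit length polynomial in that of the switched system, such that every consistent subsystem has a solution whose entries are quotients of integers of absolute value at most $M$. Impose $|u|\le M$ on every unknown $u$. For an equation $\sum_i\alpha_iu_i=\alpha_0$, whose switch is the machine bit $\beta$, impose
\[
\Big|\sum_i\alpha_iu_i-\alpha_0\Big|\le\Big(|\alpha_0|+M\sum_i|\alpha_i|\Big)(1-\beta).
\]
If the $j$th test concerns $u$, add variables $r_j,r_j'\in[0,M^2]$ with
\[
r_j\ge Mu,\qquad r_j'\ge Mu-1,
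\]
and give the machine $r_j-r_j'$ as the answer. A determined value of $u$ that is positive is at least $1/M$. So the answer is correct if $u$ has its determined value and $r_j,r_j'$ are as small as these bounds allow. Call the resulting polytope $P$. Put $\rho_0=\one^Ta-c_a^Tx$ and $\rho_j=r_j+r_j'$ for $j\ge1$.

The true run on $a$ gives a point of $P$. Indeed, we may complete its requests to a permutation, use Lemma~\ref{route}(a), and take a bounded solution of the equations that were switched on. We claim that every point of $P$ that minimizes $(\rho_0,\rho_1,\dots)$ lexicographically reproduces this run.

First, $\rho_0=0$ forces $x=a$. Suppose $r_i,r_i'$ have their true values for all $i<j$. By induction on time, the gate constraints and Lemma~\ref{route}(b) force the true computation up to the $j$th test. The equations switched on by then hold exactly, so the tested unknown has its true value. Hence $\rho_j$ is at least its true value, with equality only if $r_j,r_j'$ have theirs. The true run attains equality. After the last test the same induction forces the rest of the computation, including $o=f(a)$. This proves the claim, and with it the last assertion of the theorem.

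Finally we replace the lexicographic order by one objective. Choose an integer $\Delta$ of polynomial bit length such that each vertex of $P$ has coordinates bounded by $\Delta$ in absolute value and a common denominator at most $\Delta$. At two vertices, the values of $\rho_j$ are equal or differ by at least $\Delta^{-2}$. For $j\ge1$ they lie in $[0,2\Delta]$. With $\varepsilon=1/(8\Delta^3)$ we have $\sum_{i\ge1}2\Delta\varepsilon^i<\Delta^{-2}$. So every vertex minimizing $\sum_{j\ge0}\varepsilon^j\rho_j$ lies on the face of lexicographic minimizers, and hence so does every minimizing point. Add the equation $q=\sum_{j\ge1}\varepsilon^j\rho_j$, which does not depend on $a$.
\end{proof}

\section{Weighted perfect matching}
\label{weighted}

Graphs in this section may have parallel edges. A matching is \emph{near-perfect} if it misses exactly one vertex. A graph is \emph{factor-critical} if every vertex is missed by some near-perfect matching. Such a graph is connected. Unless it is a single vertex, it has minimum degree at least two, and so has at least as many edges as vertices.

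Given integer weights $w$ on a factor-critical graph, let $\nu(v)$ be the largest weight of a near-perfect matching that misses $v$. For any near-perfect matching $M$ missing $v$, put
\[
\loss_w(M)=\nu(v)-w(M).
\]
A \emph{query} is a disjoint union of factor-critical graphs, each with more than one vertex, with at most $m$ edges in all and with integer weights of absolute value at most $3m^2$. Its \emph{answer} is the function $\nu$ on each component, up to an additive integer constant for each component.

A switched system can answer queries. As in \cite{MVV87}, we place the weights in the exponents of the Tutte matrix.

\begin{lem}
\label{query}
There is a switched system of size $O(m\log m)$ with which a word RAM answers every query in $O(m\log m)$ steps. It is determined by a vector $t$ that is generic for a set of $2^{O(m\log m)}$ polynomials. Its bit length is polynomial in $m$ and the bit length of $t$.
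\end{lem}
\begin{proof}
Adding a constant to all weights, assume they lie in $[0,W]$ with $W=6m^2$. Put $\tau=\prod_e(1+t_e)$, $J=4\tau$ and $K=J^2$. Let $A$ be the skew-symmetric matrix in which each edge $e=uv$, $u<v$, contributes $t_eK^{w(e)}$ to $A_{uv}$.

Let $S$ be a component and $v\in S$. Expand $\Pf A[S-v]$ by (P1) as a polynomial in $K$. It has degree $\nu(v)$, and its leading coefficient is a nonzero multilinear polynomial in $t$ with coefficients $0,\pm1$. Let $\mathcal P$ consist of these leading coefficients for all queries and all $v$. There are $2^{O(m\log m)}$ of them. For generic $t$,
\[
\tfrac12K^{\nu(v)}\le|\Pf A[S-v]|\le\tau K^{\nu(v)}.
\]
By (P2) and (P3), the kernel of $A[S]$ is spanned by $k^S$. Choose a root $r$ in each component. The equations $Ay=0$ and $y_r=K^{mW}$ then have a unique solution, and
\begin{equation}
\label{exponent}
K^{\xi(v)}/J<|y_v|<K^{\xi(v)}J,\qquad\text{where }\xi(v)=\nu(v)-\nu(r)+mW\in[0,2mW].
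\end{equation}

We next describe a fixed system that can be switched to express these equations. It has $2m$ slots, with an unknown $Y_h$ in slot $h$. The machine assigns the ends of the edges to slots so that the ends at each vertex form a consecutive group, with unused slots last. It switches on $Y_h=Y_{h+1}$ within groups, $Y_h=K^{mW}$ in one slot of each root, and $Y_h=0$ in unused slots.

A Bene\v{s} network has $O(m\log m)$ two-way switches and can be set to any permutation in $O(m\log m)$ time~\cite{Wa68}. Each of its switches is a choice between two pairs of equations. One such network carries $y_u$ and $y_v$ to two places reserved for the edge $e=uv$. There they are multiplied by $-t_e$ and $t_e$ respectively. They are then multiplied by $K^{w(e)}$ in $O(\log m)$ stages, where stage $i$ multiplies by either $1$ or $K^{2^i}$. A second network returns $t_eK^{w(e)}y_v$ to the slot of $e$ at $u$, and $-t_eK^{w(e)}y_u$ to its slot at $v$. We form the running sums of the returned values and set the sum to zero at the end of each group. This expresses $Ay=0$.

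It remains to read $\xi$. By \eqref{exponent}, $\xi(v)\ge2^i$ if and only if $|y_v|>K^{2^i}/J$, which is decided by two tests. According to the outcome we switch on $K^{2^i}y'=y_v$ or $y'=y_v$. The new unknown $y'$ satisfies \eqref{exponent} with exponent $\xi(v)-2^i$ or $\xi(v)$. Continuing with $y'$, from the highest bit down, we obtain $\xi(v)$ in $O(\log m)$ stages. We do this in every slot, so the order of switches and tests is independent of the query.
\end{proof}

The rest of the argument is combinatorial. Let $G=(V,E)$ be factor-critical with $n\ge3$ vertices and at most $m$ edges. Define the \emph{level} of an edge by
\[
\lambda(uv)=w(uv)+\nu(u)+\nu(v).
\]
For each $\theta$ consider the components of the graph on $V$ formed by the edges of level at least $\theta$. As $\theta$ varies these sets form a tree under inclusion, with root $V$ and the singletons as leaves. We call its inner nodes \emph{blossoms}.

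For a blossom $B$, let $\zeta_B$ be the largest $\theta$ at which $B$ is a component. The \emph{piece} $G_B$ has the children of $B$ as vertices, and its edges are the edges of level $\zeta_B$ that join different children. Different pieces have disjoint edge sets. If $B\ne V$ has parent $B'$, put $z_B=\zeta_B-\zeta_{B'}$. If $B$ is the smallest blossom containing both ends of $e$, put $s(e)=\zeta_B-\lambda(e)\ge0$. The pieces, $z$ and $s$ do not change when a constant is added to $\nu$. They are found from one answer in $O(m\log m)$ steps, by Kruskal's algorithm and lowest common ancestors.

The next lemma is the known fact that $\nu$ determines an optimal dual solution; see Gabow~\cite{Ga85}, Cygan et al.~\cite{CGS15} and Gabow and Sankowski~\cite{GS13}. We prove the form that we need.

\begin{lem}
\label{blossom}
Every piece is factor-critical, and every near-perfect matching $M$ satisfies
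\begin{equation}
\label{lossformula}
\loss_w(M)=\sum_{e\in M}s(e)+\sum_{B\ne V}z_B\Big(\frac{|B|-1}2-|M\cap E(B)|\Big).
\end{equation}
\end{lem}
\begin{proof}
For near-perfect $M$ we have $\lambda(M)=\sum_u\nu(u)-\loss_w(M)$. Add a constant to all levels, so large that they are positive and all matchings of maximum $\lambda$-weight are near-perfect. These optimal matchings are then the ones of loss zero, and every vertex is missed by one of them.

We use the duality theorem for matchings \cite{Ed65,CM78}. The maximum $\lambda$-weight equals the minimum of $\sum_vp_v+\sum_Bz'_B(|B|-1)/2$ subject to
\[
p,z'\ge0,\qquad p_u+p_v+\sum_{B\ni u,v}z'_B\ge\lambda(uv)\quad(uv\in E).
\]
Here $B$ ranges over odd sets of at least three vertices, and some optimal $z'$ has laminar support $\mathcal B$. Complementary slackness gives $p=0$. It also shows that every optimal matching uses only tight edges and has $(|B|-1)/2$ edges inside each $B\in\mathcal B$. Every edge lies inside a member of $\mathcal B$ and $G$ is connected, so $V\in\mathcal B$.

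Arrange $\mathcal B$ and the singletons in a tree, and put $\zeta'_B=\sum_{B'\supseteq B}z'_{B'}$. An edge joining two children of $B$ has level at most $\zeta'_B$, with equality when it is tight. Let $M$ be optimal and miss $v\in B$. Then $M$ matches $B-v$ inside $B$. Within each child it matches all vertices but one, and that vertex is either $v$ or is matched to another child. Hence the tight edges between children form a factor-critical graph on the children, and in particular a connected one.

By induction, each $B\in\mathcal B$ is connected by edges of level at least $\zeta'_B$. Since $\zeta'$ increases strictly down the tree, the components at threshold $\theta$ are the maximal $B$ with $\zeta'_B\ge\theta$ and the remaining singletons. So $\mathcal B$ is the family of blossoms, $\zeta'=\zeta$, and the pieces are factor-critical. Finally,
\[
\lambda(M)=\sum_Bz'_B|M\cap E(B)|-\sum_{e\in M}s(e).
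\]
Subtracting this from the optimum value gives \eqref{lossformula}, since the term for $V$ vanishes.
\end{proof}

Matchings of the pieces can be \emph{assembled} as follows. To miss $v$, take a near-perfect matching of $G_V$ that misses the child containing $v$. This designates one vertex in each child, namely $v$ or the end of a matching edge. Continue inside each child, missing its designated vertex. By \eqref{lossformula} the result has loss zero, whichever matchings of the pieces were used.

Two tasks remain. Queries allow only small weights, and we have not said how to find matchings in the pieces. For the first task, write $w\sim w'$ if
\[
\min(\loss_w(M),n)=\min(\loss_{w'}(M),n)
\]
for all near-perfect $M$. Equivalent weights have the same matchings of loss zero.

\begin{lem}
\label{scaling}
Given nonnegative $b$-bit weights $w$ on $G$, we can find weights $w'\sim w$ of absolute value at most $3m^2$ in $b$ rounds. Each round uses one query and $O(m\log m)$ further steps.
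\end{lem}
\begin{proof}
We need two observations about arbitrary integer weights $w$. First, define
\[
\widehat w(e)=\sum_{B\ne V:\ e\in E(B)}\min(z_B,n)-\min(s(e),n),
\]
so that $|\widehat w(e)|\le n^2$. Let $\Phi(M)$ be the right side of \eqref{lossformula} with each $s(e)$ and $z_B$ truncated at $n$. Then $\widehat w(M)+\Phi(M)$ is constant, $\Phi\ge0$, and each vertex is missed by some $M$ with $\Phi(M)=0$. Hence $\loss_{\widehat w}=\Phi$. If truncation changes a term of \eqref{lossformula}, then both $\Phi(M)$ and $\loss_w(M)$ are at least $n$. Otherwise they are equal. So $\widehat w\sim w$.

Second, if $w\sim w'$ and $d\in\{0,1\}^E$, then $2w+d\sim2w'+d$. Indeed, for $M$ missing $v$,
\[
\loss_{2w+d}(M)=2\loss_w(M)-d(M)+\mu(v),\qquad
\mu(v)=\max_{M'}\big(d(M')-2\loss_w(M')\big),
\]
where $M'$ ranges over the near-perfect matchings missing $v$. We have $\mu(v)\ge0$ and $d(M')<n/2$. So the maximum is attained only at losses below $n$, and $\mu(v)$ is the same for $w$ and $w'$. If $\loss_w(M)<n$, the two new losses are therefore equal. Otherwise both exceed $2n-n/2$.

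Now start with $w'=0$ and read the bits of the given weights from the highest down. If $d$ is the vector of next bits, query $w'$ and replace it by $2\widehat{w'}+d$. By the two observations, $w'$ is always equivalent to the weights formed by the bits read so far. Its entries have absolute value at most $2n^2+1\le3m^2$.
\end{proof}

For the second task we split the pieces again and again, using artificial weights. The idea of choosing weights that destroy all short cycles is due to Fenner, Gurjar and Thierauf~\cite{FGT16}. Anari and Vazirani~\cite{AV20} gave a parallel reduction from finding matchings in general graphs to a weighted decision problem. We need a reduction whose total work is nearly linear. It uses a standard variant of the Moore bound.

\begin{lem}
\label{moore}
A graph with $n$ vertices and more than $1.1n$ edges has a subgraph with more edges than vertices and with at most $40\log_2n+100$ edges.
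\end{lem}
\begin{proof}
Among the subgraphs with $|E|>1.1|V|$ take one with fewest vertices. It has no vertex of degree below two, no component that is a cycle, and no path of ten vertices of degree two, since deleting any of these preserves the inequality. Suppress its vertices of degree two. We get a graph, possibly with loops, of minimum degree at least three. Each of its edges stands for at most ten original edges.

Grow a breadth-first tree and put $k=\lfloor\log_2n\rfloor+2$. Suppose at most one non-tree edge meets the vertices of depth less than $k$. That edge has two ends and the root has degree at least three, so the subtree of some child of the root avoids it. In this subtree every vertex of depth less than $k$ has at least two children. This gives $2^{k-1}>n$ vertices, which is impossible.

So there are two such non-tree edges. With the tree paths from their ends to the root they form a subgraph with at most $4k+2$ edges, and with one more edge than vertices. Restore the suppressed vertices.
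\end{proof}

\begin{lem}
\label{search}
Consider a collection of factor-critical graphs with at most $m$ edges in all. After $O(\log^2m)$ rounds, each using one query and $O(m\log m)$ further steps, we can produce a near-perfect matching of each graph missing any prescribed vertex. This takes $O(m\log^3m)$ steps in total and no more queries. The vertices may be prescribed one graph at a time.
\end{lem}
\begin{proof}
We use two operations, and discard graphs with a single vertex. To \emph{split} a graph, we give it weights and replace it by its pieces. Matchings are recovered by assembly.

To \emph{shorten} a graph, take adjacent vertices $u,v$ of degree two, with other neighbours $u',v'$. Delete $u$ and $v$, and add a new edge $u'v'$ if $u'\ne v'$. A matching that covers $u$ and $v$ contains either $uv$ or both $u'u$ and $vv'$, so the new graph is factor-critical. Conversely, to miss $u$ in the old graph, miss $v'$ in the new graph and add $vv'$. The case of $v$ is symmetric. To miss any other vertex, miss it in the new graph. Then replace the new edge by $u'u$ and $vv'$ if it was used, and add $uv$ if it was not.

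Let $p$ be an odd prime with $m<p\le2m$, and let $L=\lceil40\log_2m\rceil+100$. A \emph{phase} first shortens all current graphs as far as possible, which takes linear time, and labels all edges with distinct numbers $e\in\{1,\dots,m\}$. Then, for $j=1,\dots,L$, it splits all current graphs by one query with the weights
\[
w_j(e)=e^j\bmod p.
\]
The total number of edges never increases.

Let $H$ be a graph just after the shortening, with $n'$ vertices and $m'$ edges. Its $n_2$ vertices of degree two are pairwise nonadjacent, so $m'\ge2n_2$. Also $2m'\ge3n'-n_2$. Hence $m'\ge1.2n'$. We claim that each graph descended from $H$ at the end of the phase has at most $1.1n'\le\frac{11}{12}m'$ edges.

Suppose not, and view its edges as edges of $H$. By Lemma~\ref{moore} they contain a set $F$ with $|F|\le L$ whose set $U$ of ends in $H$ has $|U|<|F|$. In the $j$th split all of $F$ goes to one piece, so all its edges have the same level $\zeta$. The vertices of the graph being split are disjoint sets of vertices of $H$. Write $[u]$ for the one containing $u$, and put $\pi_j(u)=\zeta/2-\nu([u])$ in $\mathbb F_p$. Then
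\[
e^j=\pi_j(u)+\pi_j(v)\quad\text{in }\mathbb F_p\qquad\text{for all }e=uv\in F.
\]
So the vectors $(e^j)_{e\in F}$, $j=1,\dots,L$, lie in the image of one linear map from $\mathbb F_p^U$ to $\mathbb F_p^F$. But the first $|F|$ of them form a nonsingular Vandermonde matrix. This contradicts $|U|<|F|$ and proves the claim.

It follows that no graph is left after $O(\log m)$ phases. We store all operations. The graphs that occur between splits have $O(m\log^2m)$ edges in total, and recovering the matchings asks each of them for just one matching. Undoing a shortening takes constant time. In an assembly, the child containing a designated vertex is found in $O(\log m)$ steps, by binary search in a depth-first numbering of the blossom tree. This gives the time bound.
\end{proof}

An instance of the weighted problem lists the $m$ edges of a simple graph on $n\le2m$ vertices, $n$ even, together with their nonnegative $b$-bit weights. It has $N=m(b+2\lceil\log_2n\rceil)$ bits.

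\begin{thm}
\label{main}
For all such $n,m,b$ there is a polytope of size $O(N\log^6N)$ with the following property. For every instance $a$, the output coordinates of every maximizer of $c_a^Tx-q$ are binary. They state whether the graph has a perfect matching and, if it does, give one of maximum weight.

The coefficients can be chosen with $N^{O(1)}$ bits. A randomized polynomial time algorithm constructs such a polytope with probability at least $1-2^{-m}$.
\end{thm}
\begin{proof}
Add $n2^b$ to every weight. Add $n/2$ dummy edges of weight zero that form a perfect matching, and a new vertex $r$ joined to all others by edges of weight zero. The new graph is factor-critical: to miss $v\ne r$, match the dummy partner of $v$ to $r$ and use the other dummy edges. A matching of loss zero that misses $r$ avoids the dummy edges exactly when the original graph has a perfect matching, and it is then one of maximum weight. The new graph has at most $4m$ edges, and we apply the preceding lemmas with $4m$ in place of $m$.

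By Lemma~\ref{scaling} we pass to small equivalent weights in $b+O(\log m)$ rounds. One more query gives the pieces. We apply Lemma~\ref{search} to them and assemble a matching of loss zero that misses $r$.

There are $b+O(\log^2m)$ rounds. We pad their number and their lengths with idle steps and dummy queries, so that the schedule does not depend on the instance. Each query is answered by its own copy of the system of Lemma~\ref{query}, with the same $t$. The running time and the size of the whole switched system are both
\[
O\big((b+\log^2m)\,m\log m\big)=O(N\log^2N).
\]
Theorem~\ref{simulation} now gives the polytope. The only choice in the construction is the generic vector $t$. By Lemma~\ref{generic}, random entries of $O(m\log m)$ bits succeed with the stated probability.
\end{proof}

With $t_e=2^{2^e}$ the construction is deterministic. The size and the objective function are the same, so the formulation is still compact, but its coefficients are exponentially long. There is no conflict with \cite{Ro14}, because the objective function contains the bits of the weights rather than the weights themselves.

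\section{Other applications and open problems}
\label{remarks}

Avis and Tiwary~\cite{AT17} obtained $O(n^3)$ constraints for 2SAT with $n$ variables, and $O(n^4\log n)$ constraints for the stable matching (roommates) problem with $2n$ people. Both can be improved without a switched system.

\begin{pro}
\label{small}
There are compact formulations with coefficients $0,\pm1$, constructible in deterministic polynomial time, of size $O(n^2\log^4n)$ for 2SAT and for stable matching, and of size $O(n^{2.5}\log^4n)$ for perfect matching. Every optimum contains a satisfying assignment, a stable matching or a perfect matching, respectively, if one exists.
\end{pro}
\begin{proof}
Apply Theorem~\ref{simulation} to the algorithms of Aspvall et al.~\cite{APT79}, Irving~\cite{Ir85}, and Micali and Vazirani~\cite{MV80}. They take $O(n^2)$, $O(n^2)$ and $O(n^{2.5})$ steps.
\end{proof}

For perfect matching we now have size $O(n^2)$ with long coefficients and size $O(n^{2.5}\log^4n)$ with coefficients $0,\pm1$. We do not know whether small coefficients and nearly quadratic size can be had together. A weaker goal is to construct the polytopes of Theorems~\ref{decision} and~\ref{main} in deterministic polynomial time, for which it would suffice to find short generic vectors. Finally, the formulation for stable matching in Proposition~\ref{small} is still compiled from an algorithm. It would be interesting to find one of size $O(n^2)$ that is as easy to write down as $P_H$.

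\end{document}
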